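# The Cost of Searching over Truncations

Claude

*Autonomous unpublished manuscript*

## Abstract

A missing edge in a causal diagram with hidden variables may show up only as an independence after truncations, that is, divisions by conditional probabilities. Shpitser, Richardson and Robins proposed that causal discovery look for such Verma constraints by searching over truncations. We determine the worst-case cost of this search for positive distributions on $n$ binary variables.

Suppose the distribution is faithful, and is accessed through tests that never truncate one of the two tested variables given the other. Then $n^{(2+o(1))n}$ tests are necessary and sufficient to decide whether a given pair can be separated. The lower bound allows adaptive, randomized searches and truncation sequences of any length.

Under the Strong Exponential Time Hypothesis, the same exponent applies to every algorithm, even one that is given the whole probability table. Deciding whether the table obeys any nested Markov constraint takes time $n^{(2+o(1))n}$. By contrast, all ordinary conditional independences can be listed in time polynomial in the size of the table.

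## 1 Introduction

Causal diagrams with hidden variables entail equality constraints other than conditional independences [Robins, 1986], [Verma and Pearl, 1990]. These Verma constraints can be read as independences in identifiable interventional distributions [Tian and Pearl, 2002], [Shpitser and Pearl, 2008]. With ordinary independences they define the nested Markov model [Richardson *et al.*, 2023], which accounts for all equality constraints in the discrete case [Evans, 2018].

It was shown in [Shpitser *et al.*, 2009] that whenever such an independence tests an edge, a sequence of truncations exposes it. That sequence is computed from a known supergraph of the true diagram. For unknown diagrams, the authors suggested searching over truncations. We ask how efficient such a search can be, and whether a different use of the data could do better.

The closest lower bounds concern ordinary independence tests. Verifying a Markov equivalence class of dags requires a number of tests exponential in the size of its largest undirected clique [Zhang *et al.*, 2024], [Franquesa Monés *et al.*, 2026]. Bounds of that kind cannot exceed $2^{O(n)}$, the total number of independence statements. NP-hardness of structure learning [Chickering *et al.*, 2004] is also consistent with time $2^{O(n)}$. For nested Markov models, heuristic score-based search was developed in [Shpitser *et al.*, 2012].

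We show that the cost for Verma constraints is roughly $(n!)^2$. One factor of $n!$ pays for guessing a causal order, and the other for guessing the order in which variables are eliminated. Our results are for positive distributions on binary variables.

* Trying all pairs of orders suffices (Theorem 1). This follows quite directly from known results.
* Under faithfulness, any search by *proper* tests needs $n^{(2-o(1))n}$ of them, even if at most one specified edge is missing (Theorem 2). A test is proper if it does not truncate one member of the tested pair given the other.
* Under the Strong Exponential Time Hypothesis (SETH), no algorithm detects a constraint in time $n^{(2-\varepsilon)n}$ from the table of $2^n$ probabilities (Theorem 3). This holds even if the unconstrained tables are at distance $2^{-O(n)}$ from all constrained ones.

## 2 An Example with Two Orders

Take $X\to A\to Y$. Add nodes $B$ and $C$, joined by bidirected edges to each other, to $X$ and to $Y$. Complete the diagram by two choices: $B\to A$ or $A\to B$, and $C\to A$ or $C\leftrightarrow A$. Each of the four diagrams entails that

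$$\sum_{b,c}\frac{P(x,a,b,c,y)}{P(x)\,P(a\mid x,\mathbf z)}$$

is free of $x$, for a different set $\mathbf Z\subseteq\{B,C\}$. The set contains $B$ when $B$ precedes $A$ causally. It contains $C$ when $C\to A$. When $C\leftrightarrow A$, we sum $C$ out before truncating $A$.

Now replace $B$ and $C$ by two sequences of $K$ variables each. The place of $A$ in the causal order selects a prefix of the first sequence. Its place in the elimination order selects a prefix of the second. With $K\approx n/\log n$ there is room for $n-o(n)$ copies of $A$, each with $(K+1)^2$ options. This gives $n^{(2-o(1))n}$ constraints. We will show that no proper test serves two of them, and that choosing among them can encode satisfiability.

## 3 Preliminaries

The set $\mathbf V$ consists of $n\ge2$ variables with values $\pm1$. A *diagram* $G$ is an acyclic graph on $\mathbf V$ with directed and bidirected edges. Its subgraph induced by $R$ is $G_R$. A *C-component* is a connected component under bidirected edges.

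In a *causal model* for $G$, each variable is a stochastic function of its parents and of independent, finite-valued hidden variables. A hidden variable may have any number of children, provided they are pairwise joined by bidirected edges. We write $\mathcal M(G)$ for the positive distributions so generated, and $\mathcal N(G)$ for the positive distributions in the nested Markov model.

Call a set *derivable* if it is obtained from $\mathbf V$ by repeatedly deleting a childless node of the induced subgraph or passing to one of its C-components. We use two facts from [Evans, 2018] and [Richardson *et al.*, 2023].

**(F1)** $P\in\mathcal N(G)$ if and only if there are positive kernels $Q[R]$ over the derivable sets $R$, with $Q[\mathbf V]=P$, such that:

* $Q[R]$ depends only on $R$ and its parents;
* $\sum_vQ[R]=Q[R\setminus\{v\}]$ if $v$ is childless in $G_R$;
* $Q[R]=\prod_DQ[D]$, where $D$ ranges over the C-components of $G_R$.

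**(F2)** $\mathcal M(G)\subseteq\mathcal N(G)$, and adding edges to $G$ does not shrink $\mathcal N(G)$.

A set $T\supseteq S$ is *$S$-rooted* if $G_T$ has one C-component and each node of $T\setminus S$ has a child in $T$.

**Definition 1 (separable pair)** *Nodes $X,Y$ are densely connected if $X$ has a child in a $Y$-rooted set, or $Y$ has a child in an $X$-rooted set, or an $\{X,Y\}$-rooted set exists. Otherwise they are separable.*

Separable pairs are those between which the nested Markov model places a constraint [Shpitser *et al.*, 2018]. Suppose $X$ precedes $Y$ in a topological order, and let $G'$ be $G$ with $X\to Y$ added. The second alternative is then impossible, and the other two combine to give:

$(*)$ $X,Y$ are separable if and only if no $Y$-rooted set of $G'$ contains $X$ or a $G$-child of $X$.

This is the criterion in Theorem 4 of [Shpitser *et al.*, 2009]. We also use Propositions 6.2 and 6.3 and Theorem 6.4 of [Evans, 2021].

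**(F3)** If $X,Y$ are densely connected, then under some member of $\mathcal M(G)$ they are dependent, while the pair $(X,Y)$ and the remaining variables are mutually independent.

To *truncate $v$ given $Z$*, where $v\notin Z$, is to multiply the current distribution $Q$ by $P^*(v)/Q(v\mid z)$. Here $P^*$ is a positive distribution with rational values.

**Definition 2 (test)** *A test for $X,Y$ is a finite sequence of truncations and marginalizations that marginalizes neither $X$ nor $Y$. A distribution passes if $X$ and $Y$ end up independent given all other remaining variables. The test is proper if neither of $X,Y$ is ever truncated given a set containing the other.*

Variables may be truncated repeatedly, and the steps need not have a causal meaning. Truncating $X$ given $Y$ can create an independence regardless of the input. Properness excludes this, much as [Shpitser *et al.*, 2009] exclude interventions that cut the edge being tested.

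**Lemma 1** *Suppose the pair $(X,Y)$ and the remaining variables are mutually independent. After a proper test for $X,Y$, every conditional odds ratio of $X$ and $Y$ equals their original odds ratio.*

*Proof:* Each step either sums out an independent variable or multiplies by a function of a single variable. Both preserve the product form and the odds ratio. □

A diagram *entails* a test if all of $\mathcal M(G)$ passes it. We call $P\in\mathcal M(G)$ *faithful* if it passes only those proper tests that $G$ entails.

Faithful distributions are generic. To see this, give each bidirected clique one hidden variable with $h$ values. The Zariski closures of the resulting families are irreducible and increase with $h$, so they stabilize at some $h_0$. Passing a test is a polynomial condition, and there are countably many tests. Hence almost every parameter value with $h=h_0$ is faithful.

## 4 Sufficiency of Ordered Tests

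**Definition 3 (ordered test)** *An ordered test for $X,Y$ consists of a linear order $\prec$ on $\mathbf V$ ending in $Y$, and a list of distinct variables other than $Y$. Each listed variable in turn is either marginalized or truncated, and $X$ is not marginalized. A truncation of $v$ uses uniform $P^*$ and the set $Z(v)$ of all predecessors of $v$ not yet marginalized.*

An ordered test for an unordered pair may put either member last. Ordered tests are proper, and their total number is at most $2^{n+1}(n!)^2$.

Each truncation replaces one factor of the chain rule along $\prec$ by $1/2$. Marginalization keeps a variable independent of its predecessors if it was so before. Therefore:

**(U)** At every stage, each variable already truncated is uniform given its remaining predecessors.

The next lemma puts the recursion of [Tian and Pearl, 2002] into this form.

**Lemma 2** *If a pair is separable in $G$, some ordered test for it is passed by all of $\mathcal N(G)$.*

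*Proof:* Take a topological order $\prec$, name the pair so that $X\prec Y$, and form $G'$ as in $(*)$. Starting from $R=\mathbf V$, apply the following steps as long as possible.

1. If $v\in R\setminus\{Y\}$ is childless in $G'_R$, marginalize it and remove it from $R$.
2. If the C-component $D$ of $Y$ in $G_R$ is not $R$, truncate the members of $R\setminus D$ and replace $R$ by $D$.

We begin by using step 1 to remove the successors of $Y$. These can then be moved to the front of the order without affecting any truncation. Step 1 never removes $X$, so we obtain an ordered test.

Let $F$ be the set truncated so far. We claim that the current distribution is $2^{-|F|}Q[R]$. Step 1 preserves this by (F1).

For step 2, put $\kappa_v=Q[R_{\preceq v}]/Q[R_{\prec v}]$ for $v\in R$. This depends only on $v$ and its remaining predecessors, and it sums to one over $v$. So the $\kappa_v$ are the chain rule factors of the members of $R$. In $Q[R]=\prod_{D'}Q[D']$, sum out the variables of $R$ from last to first. Each occurs only in its own factor when its turn comes. Hence $\kappa_v=Q[D_{\preceq v}]/Q[D_{\prec v}]$ for $v\in D$, and

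$$\prod_{v\in D}\kappa_v=Q[D].\tag{1}$$

This proves the claim.

The final $R$ is $Y$-rooted in $G'$. By $(*)$, $X$ is neither in $R$ nor a $G$-parent of a node in $R$. The final distribution is therefore free of $x$. □

We call the following problem DETECTION: given the table of a positive distribution $P$, decide whether $P\in\mathcal N(G)$ for some $G$ with a separable pair.

**Theorem 1** *(a) If $P$ is faithful to $G$, a pair is separable exactly when $P$ passes some ordered test for it. Thus $2^{n+1}(n!)^2$ proper tests find all separable pairs.*

*(b) DETECTION can be solved with $(n!)^22^{O(n)}$ arithmetic operations. For a rational table of $L$ bits, it can be solved in randomized time $(n!)^22^{O(n)}\mathrm{poly}(L)$.*

*Proof:* Part (a) follows from Lemma 2 and (F2) in one direction, and from (F3) and Lemma 1 in the other.

For (b), record a run of the procedure in Lemma 2 by its topological order, its pair, its successive sets $R$, and the type of each step. There are $(n!)^22^{O(n)}$ possible records. Given a record, let $G^+$ have all bidirected edges and all forward directed edges, except for:

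* edges from a node removed in step 1 into the set $R$ of that step;
* bidirected edges between $R\setminus D$ and $D$ in step 2;
* directed edges from $X$ into the final $R$.

Every diagram with this record is a subgraph of $G^+$. By induction on the steps, every $Y$-rooted set of $G^+$ with $X\to Y$ added lies inside each successive $R$. So $X,Y$ are separable in $G^+$ by $(*)$. By (F2), it suffices to check whether $P\in\mathcal N(G^+)$ for each record.

To do so, compute each of the at most $2^n$ kernels along one derivation, using summation and (1), and check the conditions of (F1). This takes $2^{O(n)}$ operations. Keeping numerators and denominators separately, we compare integers of at most $2^{O(n^2)}L$ bits. With high probability, all comparisons are correct modulo a random prime with $\mathrm{poly}(n,\log L)$ bits. □

## 5 Diagrams with One Missing Edge

From now on we represent distributions by densities with respect to the uniform distribution, so the uniform density is $1$. Write $\mathrm E$ for the uniform average, $\mathrm E_v$ for the average over $v$, and $\langle q\rangle_Z$ for the average over all variables outside $Z$. Let $\chi_S$ be the product of the variables in $S$, and let $\hat q(S)=\mathrm E[q\chi_S]$. Norms are supremum norms.

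The steps of an ordered test are

$$q\mapsto\mathrm E_vq\qquad\text{and}\qquad q\mapsto q\,\langle q\rangle_{Z(v)}\big/\langle q\rangle_{Z(v)\cup\{v\}}.$$

If the test $\sigma$ turns $p$ into $q$, define

$$\Delta_\sigma(p)=\mathrm E_X\!\left[x\,\frac{\mathrm E_Y[yq]}{\mathrm E_Y[q]}\right].$$

This is a function of the remaining variables other than $X,Y$. It vanishes identically exactly when $p$ passes, and it is unchanged by rescaling $p$. Put $\eta=2^{-7n}$.

**Lemma 3** *(a) If $p$ is complex-valued and $\|p-1\|\le\eta$, every intermediate $q$ has $\|q-1\|\le2^{-5n}$. On this ball $\Delta_\sigma$ is holomorphic and bounded by $1$.*

*(b) The derivative of $\Delta_\sigma$ at $1$ in direction $g$ has Fourier coefficient $\hat g(S\cup\{X,Y\})$ at each set $S$ of its arguments.*

*Proof:* If $\|q-1\|\le\delta\le1/10$, one step gives distance at most $(3\delta+\delta^2)/(1-\delta)\le4\delta$. There are at most $n$ steps, which gives (a).

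To first order, a truncation sends $g$ to $g+\langle g\rangle_Z-\langle g\rangle_{Z\cup\{v\}}$. This erases exactly the coefficients with $v\in S\subseteq Z\cup\{v\}$, and no such $S$ contains $Y$. Marginalization retains the coefficients on the remaining variables. The final formula linearizes to $\mathrm E_X\mathrm E_Y[xyg]$, which gives (b). □

Call an ordered test *full* if its list consists of exactly $\mathbf V\setminus\{X,Y\}$. For a full test $\sigma$, define a diagram $G_\sigma$ as follows. Let $u$ be listed, and let $v$ be listed later or be one of $X,Y$.

* If $u$ is marginalized, add $u\leftrightarrow v$.
* If $u$ is truncated, add a directed edge between $u$ and $v$, oriented by $\prec$.

The only nonadjacent pair is $X,Y$. The next lemma shows that near the uniform distribution, passing $\sigma$ is enough to have a causal model for $G_\sigma$. Its use of random response functions follows [Evans, 2018].

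**Lemma 4** *Let $\sigma$ be full. Then $X,Y$ are separable in $G_\sigma$, and every density $p$ with $\|p-1\|\le\eta$ that passes $\sigma$ belongs to $\mathcal M(G_\sigma)$.*

*Proof:* Let $T$ be $Y$-rooted after adding $X\to Y$. If $T$ had listed members, the first of them would lack either a bidirected neighbor in $T$ or a child in $T$. So $T\subseteq\{X,Y\}$, and hence $T=\{Y\}$. Separability follows from $(*)$.

Let $p=q_0,\dots,q_{n-2}$ be the successive densities. We build models for them in reverse order. In the model for $q_j$, the variables truncated in the first $j$ steps are parentless fair coins.

Every other variable $v$ has a hidden variable $H_v$ with three independent parts:

* a mode, equal to $1,2,3$ with probabilities $\frac14,\frac14,\frac12$;
* a fair sign $\xi_v$;
* a uniformly random subset $T_v$ of the truncated variables that precede $v$ in $\prec$ and, if $v$ is listed, also on the list.

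In mode 1, $v$ equals $\xi_v$. In mode 2, it equals $\xi_v\chi_{T_v}$. In mode 3, it is a random sign with mean $2\mu_v$. The function $\mu_v$ will be bounded by $1/2$ and will not involve $H_v$. Averaged over $H_v$, the mean of $v$ is $\mu_v$.

*The last density.* Let $\mu_X$ and $\mu_Y$ be the conditional means given predecessors. They are bounded by $1/2$ by Lemma 3, and $\mu_Y$ is free of $x$ because $p$ passes. By (U), this generates $q_{n-2}$.

*Undoing a truncation of $v$.* Replace the coin $v$ by a mechanism of the above form. Take $\mu_v$ to be the mean of $v$ given $Z(v)$ under $q_{j-1}$. All members of $Z(v)$ are parents of $v$ in $G_\sigma$. At this point $H_v$ has no other child, so the replacement multiplies the density by twice the conditional probability of $v$ given $Z(v)$. The result is $q_{j-1}$.

*Undoing a marginalization of $b$.* Let $F$ be the set of coins in the model for $q_j$, and $R$ the set of its other observed variables. We have

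$$q_{j-1}=q_j+\sum_{S\ni b}\hat q_{j-1}(S)\chi_S.$$

By (U), a set $S$ contributes only if its $\prec$-last member $w$ is outside $F$. For each such $S$, define an event $E_S$ and a function $m_S$.

* If $w=b$, let $E_S$ say that all of $R$ is in mode 1. Put $m_S=\chi_{S\cap F}\prod_{v\in S\cap R}\xi_v$.
* If $w\in R$, let $E_S$ say that $w$ is in mode 2 with $T_w=S\cap F$, and the rest of $R$ is in mode 1. Put $m_S=\prod_{v\in S\cap R}\xi_v$.

In both cases $\Pr(E_S)\ge8^{-n}$. Given $E_S$, the variables $F\cup R$ are jointly uniform and $m_S=\chi_{S\setminus\{b\}}$. Add $b$ to the model with

$$\mu_b=\sum_S\hat q_{j-1}(S)\,m_S\,\mathbf 1_{E_S}/\Pr(E_S).$$

Lemma 3 gives $|\mu_b|\le2^n2^{-5n}8^n\le1/2$. The term for $S$ adds exactly $\hat q_{j-1}(S)\chi_S$ to the joint density, so we obtain $q_{j-1}$.

The only observed variables that $b$ reads are predecessors in $F$, which are its parents. In the finished model, $H_v$ is read only by $v$ and by marginalized variables eliminated before $v$. These are pairwise joined by bidirected edges. □

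We will apply ordered tests for $\{X,Y\}$ to densities of the form $r(1+xyf)$, where $r$ and $f$ are free of $x,y$. This form is preserved, whichever of $X,Y$ is last:

* A truncation acts on $r$ and leaves $f$ unchanged, because its divisor averages over the last variable. Truncating the earlier of $X,Y$ has no effect.
* Marginalizing $b$ sends $(r,f)$ to $(\mathrm E_br,\ \mathrm E_b[rf]/\mathrm E_br)$.

The final $f$ is $\Delta_\sigma$.

A *block* is a set $S$ consisting of one truncated variable $A\notin\{X,Y\}$ and at least one marginalized variable. Put $\omega(S)=0$ if $S\setminus\{A\}\subseteq Z(A)$, and $\omega(S)=1$ otherwise.

**Lemma 5** *Let $\mathcal S$ be a family of disjoint blocks, and let*

$$r=\prod_{S\in\mathcal S}(1+\rho\chi_S),\qquad f=\lambda_0+\lambda\prod_{S\in\mathcal S}\chi_S,$$

*where $|\rho|<1$. Then the final $r$ is $1$, and $\Delta_\sigma=\lambda_0+\lambda\prod_{S\in\mathcal S}\rho\,\omega(S)$.*

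*Proof:* Write $r=\prod r_S$ and $rf=\lambda_0r+\lambda\prod w_S$, where initially $(r_S,w_S)=(1+\rho\chi_S,\ \chi_S+\rho)$. Each step acts only on the pair for the block containing its variable. Steps outside the blocks change nothing.

If $\omega(S)=0$, the block is intact when its truncation occurs, and the divisor is $1+\rho\chi_S$. The pair becomes $(1,\chi_S)$, and a later marginalization makes it $(1,0)$. If $\omega(S)=1$, the divisor is $1$, and marginalization gives $(1,\rho)$. □

## 6 The Number of Tests

Take variables $X,Y,A_1,\dots,A_m$ and *markers* $B_1,\dots,B_K,C_1,\dots,C_K$. An *assignment* $\alpha$ gives each $i$ a pair $(s_i,s_i')\in\{0,\dots,K\}^2$. It defines a full test $\sigma_\alpha$.

* The order has $X$, then the $C$ markers, then $B_1,\dots,B_K$, then $Y$. Each $A_i$ is inserted after the $C$ markers and after exactly $s_i$ of the $B$ markers.
* The list marginalizes $C_K,\dots,C_1$, and truncates each $A_i$ when exactly $s_i'$ of them remain. It then marginalizes the $B$ markers.

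Ties are broken arbitrarily. The markers in $Z(A_i)$ are $B_1,\dots,B_{s_i}$ and $C_1,\dots,C_{s_i'}$.

By Lemma 3(b), these tests all agree to first order at the uniform distribution, a type of tangency studied in [Evans, 2020]. We separate them at second order.

**Theorem 2** *For large $n$ there are $J=2^{2n\log_2n-O(n\log\log n)}$ diagrams with the following properties. In each, $X,Y$ is the only nonadjacent pair and is separable. No proper test is entailed by two of them.*

*Consequently, suppose an algorithm sees a faithful distribution only through proper tests, and decides with probability at least $2/3$ whether $X,Y$ are separable. Then it makes at least $J/3$ tests in the worst case.*

*Proof:* Let $K=\lceil n/\log_2n\rceil$ and $m=n-2K-2$. Take the $J=(K+1)^{2m}$ diagrams $G_\alpha=G_{\sigma_\alpha}$.

Suppose a proper test $\pi$ is entailed by $G_\alpha$ and $G_{\alpha'}$, with $\alpha\ne\alpha'$. By (F3) and Lemma 1, it is a test for $X,Y$. Fix values of the other variables remaining after $\pi$. Let $\Lambda(p)$ be the conditional log odds ratio of $X$ and $Y$ at those values, after $\pi$ is applied to $p$. This is a smooth function of positive $p$. By Lemma 1,

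$$\Lambda(1+txy)=2\log\frac{1+t}{1-t}.$$

So the derivative of $\Lambda$ at $1$ in direction $xy$ is $4$, however long $\pi$ is.

After possibly exchanging $\alpha$ and $\alpha'$, some marker $b$ lies in some $Z(A_i)$ under $\alpha$ but not under $\alpha'$. Put

$$p_t=(1+ta_ib)(1+t\,xy\,a_ib),\qquad p_t'=(1+ta_ib)\bigl(1+xy(ta_ib-t^2)\bigr).$$

By Lemma 5, $p_t$ passes $\sigma_\alpha$ and $p_t'$ passes $\sigma_{\alpha'}$. For small $t$, Lemma 4 places them in $\mathcal M(G_\alpha)$ and $\mathcal M(G_{\alpha'})$, so both pass $\pi$. But both are $1+O(t)$, and $p_t-p_t'=t^2xy+O(t^3)$. Hence

$$0=\Lambda(p_t)-\Lambda(p_t')=4t^2+O(t^3),$$

which is a contradiction.

Now let $P_0$ be faithful to a complete dag, so that it fails every proper test. Let $P_\alpha$ be faithful to $G_\alpha$. Fix the random choices of an algorithm that makes at most $T$ tests. Its run on $P_\alpha$ differs from its run on $P_0$ for at most $T$ assignments $\alpha$. Averaging over $\alpha$ and over the random choices gives $2/3\le1/3+T/J$. □

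## 7 Hardness Given the Full Table

Theorem 2 leaves room for algorithms that inspect the probabilities themselves. To bound these we use standard hypotheses [Impagliazzo and Paturi, 2001], in their versions for bounded-error randomized algorithms.

SETH says that for each $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$. The weaker Exponential Time Hypothesis (ETH) says that for some $\delta>0$, 3-SAT cannot be solved in time $O(2^{\delta N})$.

As in other bounds of the form $2^{\Omega(n\log n)}$ [Lokshtanov *et al.*, 2018], we pack logarithmically many Boolean variables into one choice. The main difficulty is that an unsatisfiable formula must produce a table that fails every ordered test, including tests for other pairs.

### 7.1 The Construction

Fix $k$ and $D$. Let $\Phi$ be a $k$-CNF formula on $N$ variables, each occurring in at most $D$ clauses. We take $N$ large, and implied constants may depend on $k$ and $D$.

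**Groups.** Put $\nu=\lfloor\log_2(N/\log_2^3N)\rfloor$ and $K=2^\nu-1$. Split the variables into $m=\lceil N/(2\nu)\rceil$ groups of size $2\nu$, padding the last. Identify the truth assignments of group $i$ with pairs $(s_i,s_i')\in\{0,\dots,K\}^2$. Let $\mathrm{viol}(\alpha)$ be the number of clauses that $\alpha$ violates. Color the groups greedily with $g=2\nu Dk+1$ colors, so that groups sharing a clause have different colors.

Introduce a variable $A_i$ for each group. Give each color its own two sequences of $K$ markers. For $(s,s')\ne(0,0)$, let $S_{i,s,s'}$ consist of $A_i$, the first $s$ of the $B$ markers of its color, and the first $s'$ of the $C$ markers of its color. Put

$$\omega_\alpha(S_{i,s,s'})=1-\mathbf 1[s\le s_i\text{ and }s'\le s_i'].$$

By inclusion and exclusion, every integer function of $(s_i,s_i')$ is an integer combination of $1$ and these functions. The indicator that a clause is violated is a product of such functions over at most $k$ groups. Expanding gives

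$$\mathrm{viol}(\alpha)=\sum_{c\in\mathcal C}\lambda_c\prod_{S\in\mathcal S_c}\omega_\alpha(S).\tag{2}$$

The number of terms and the integers $|\lambda_c|$ are bounded by a polynomial in $N$. Each $\mathcal S_c$ has at most $k$ sets. These sets are disjoint because their colors differ.

**Strata.** Add $X$, $Y$ and a set $I$ of $\ell=O(\log N)$ *index bits*. Call a value $c$ of $I$ a *stratum*, and let $\mathbf 1_c$ be its indicator. Reserve seven distinct strata $c_1,c_2,c_3,-c_3,c_4,c_5,-c_5$, with $c_1$ and $c_2$ differing in one bit. Identify $\mathcal C$ with a set of further strata. The number of variables is

$$n=2+m+2gK+\ell=(1+o(1))\frac{N}{2\log_2N}.\tag{3}$$

**The density.** Let $t$ be a parameter. Put $\rho=t^6$, $d=6k+7$ and $\psi=(\mathbf 1_{c_1}-\mathbf 1_{c_2})\sum_ia_i$. Define

$$r=1+t^2\psi+\sum_{c\in\mathcal C}\mathbf 1_c\Bigl(\prod_{S\in\mathcal S_c}(1+\rho\chi_S)-1\Bigr),$$

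$$f=t^2\psi+\sum_{c\in\mathcal C}\mathbf 1_c\,\lambda_c\,\rho^{\,k+1-|\mathcal S_c|}\prod_{S\in\mathcal S_c}\chi_S.$$

Let $M$ be the set of markers, and let $W=M\cup\{A_1,\dots,A_m\}$. Define

$$\zeta=\mathbf 1_{c_3}\!\!\sum_{\substack{S\subseteq W\cup\{X\}\\|S|\le2}}\!\!\chi_S\;-\;\mathbf 1_{-c_3}x\;+\;\mathbf 1_{c_4}\,y\Bigl(1+\sum_{w\in W}w\Bigr)+xy\Bigl(\mathbf 1_{c_5}\Bigl(1+\sum_{b\in M}b\Bigr)-\mathbf 1_{-c_5}\Bigr).$$

Using $\mathbf 1_c=2^{-\ell}\sum_{S\subseteq I}\chi_S(c)\chi_S$, we read off three properties:

* $\hat\zeta(S)\ne0$ for every two-element set $S\ne\{X,Y\}$;
* $\hat\zeta(\{X,Y,b\})\ne0$ for every $b\in M\cup I$;
* $\hat\zeta(\{X\})=0$.

Up to normalization, our density is

$$p_t=p_t^0+t^d\zeta,\qquad p_t^0=r(1+xyf).$$

The strata in $\mathcal C$ count violated clauses. The terms $\psi$ and $\zeta$ make all unintended tests fail.

### 7.2 Correctness

Call an ordered test *regular* if it is a test for $\{X,Y\}$, marginalizes all of $M\cup I$, and truncates every $A_i$ with $I\subseteq Z(A_i)$.

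A regular test defines an assignment $\alpha$. For each $i$, let $s_i$ and $s_i'$ be the lengths of the longest prefixes, in the two marker sequences of its color, that lie in $Z(A_i)$. Each $S_{i,s,s'}$ is then a block, and $\omega$ agrees with $\omega_\alpha$ on it.

**Lemma 6** *If $\sigma$ is regular and defines $\alpha$, then $\Delta_\sigma(p^0_t)=2^{-\ell}\rho^{k+1}\mathrm{viol}(\alpha)$ for small $t$.*

*Proof:* Only the truncations of the $A_i$ have any effect, and these condition on $I$. So we may run the test separately in each stratum and average over $I$ at the end.

In a stratum $c\in\mathcal C$, Lemma 5 gives final $r=1$ and final $f=\lambda_c\rho^{k+1}\prod_{S\in\mathcal S_c}\omega_\alpha(S)$.

In $c_1$ and $c_2$, the final $r$ is $1$ by (U). There $f=\pm t^2\sum_ia_i$ involves no marker and never changes, so the two contributions cancel. All other strata have $r=1$ and $f=0$. Now apply (2). □

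**Lemma 7** *If $\Phi$ is satisfiable, some full test is passed by $p_t$ for every $t$ at which $p_t$ is positive.*

*Proof:* Let $\alpha$ satisfy $\Phi$. We apply the construction of Section 6 one color at a time.

The order begins with $X$, then $I$, then all $C$ markers. For each color in turn it continues with that color's $B$ markers, with its variables $A_i$ inserted according to $s_i$. It ends with $Y$. For each color in turn, the list marginalizes that color's $C$ markers in reverse and truncates its variables $A_i$ according to $s_i'$. It then marginalizes all $B$ markers, and finally $I$. This test is full and regular, and it defines $\alpha$.

Let $q$ be its output on $p_t$. By (U), $\mathrm E_Yq$ depends only on $x$. Every truncation conditions on $X$, so the margin of $X$ never changes. Since $\hat p_t(\{X\})=0$, it follows that $\mathrm E_Yq$ is constant.

We compute $\mathrm E_Y[yq]$ by strata, omitting the common factor $2^{-\ell}$.

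* The strata outside $\{\pm c_3,c_4,\pm c_5\}$ contribute $x\rho^{k+1}\mathrm{viol}(\alpha)=0$ in total, by the calculation in Lemma 6.
* The strata $\pm c_3$ do not involve $y$, so they contribute $0$.
* In $c_4$ and $\pm c_5$, all divisors are $1$. The contributions are $t^d(1+\sum_ia_i)$ and $\pm t^dx$.

The sum is free of $x$, so the test is passed. □

**Lemma 8** *Let $\sigma$ be an ordered test for any pair. Suppose that $\sigma$ is not regular, or that $\Phi$ is unsatisfiable. Then some Fourier coefficient of $\Delta_\sigma(p_t)$ has a nonzero Taylor coefficient in $t$ of order at most $d$.*

*Proof:* The function $p^0_t$ is even in $t$ and equals $1$ at $t=0$, while $d$ is odd. So below order $d$, the Taylor coefficients of $\Delta_\sigma(p_t)$ are those of $\Delta_\sigma(p_t^0)$. The coefficient of $t^d$ is the derivative of $\Delta_\sigma$ at $1$ in direction $\zeta$. There are four cases.

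*Case 1: the tested pair $S$ is not $\{X,Y\}$.* By Lemma 3(b), the coefficient of $t^d$ in $\mathrm E\Delta_\sigma$ is $\hat\zeta(S)\neq0$.

*Case 2: the pair is $\{X,Y\}$, and some $b\in M\cup I$ is not marginalized.* The same lemma gives the nonzero coefficient $\hat\zeta(\{X,Y,b\})$.

*Case 3: neither case above applies, but $\sigma$ is not regular.* Then some $A_i$ is not truncated given a superset of $I$. Follow the test on $p_t^0$, writing

$$r=1+t^2r_1+O(t^4),\qquad f=t^2f_1+t^4f_2+O(t^6).$$

Initially $r_1=f_1=\psi$ and $f_2=0$. Truncating $v$ leaves $f$ unchanged, and erases $\hat r_1(S)$ when $v\in S\subseteq Z(v)\cup\{v\}$. Marginalizing $b$ averages $r_1$ and $f_1$ over $b$, and replaces $f_2$ by

$$\mathrm E_bf_2+\mathrm E_b[r_1f_1]-(\mathrm E_br_1)(\mathrm E_bf_1).$$

This adds $\sum_{S\ni b}\hat r_1(S)\hat f_1(S)$ to $\mathrm Ef_2$. Every summand is either $0$ or $\hat\psi(S)^2$, so there is no cancellation.

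Consider $S=\{A_i\}\cup I$. Because $c_1$ and $c_2$ differ in one bit, $|\hat\psi(S)|=2^{1-\ell}$. No truncation erases this coefficient, by the choice of $i$ and because index bits are not truncated. So the first marginalization of a member of $S$ contributes $\hat\psi(S)^2>0$. The coefficient of $t^4$ in $\mathrm E\Delta_\sigma$ is therefore positive.

*Case 4: $\sigma$ is regular and $\Phi$ is unsatisfiable.* By Lemma 6, the coefficient of $t^{d-1}$ is $2^{-\ell}\mathrm{viol}(\alpha)>0$. □

It remains to choose one value of $t$ that works for all tests. Let $\tau=2^{-8n}$ and $t_0=\tau^{d+2}$, and let $P_\Phi$ be the distribution proportional to $p_{t_0}$. Its entries are rationals with $O(n)$ bits, and its table can be computed in time $2^{O(n)}$. For complex $|t|\le\tau$ and large $n$,

$$\|p_t-1\|\le\mathrm{poly}(n)\,\tau\le\eta/100.\tag{4}$$

**Lemma 9** *There is a constant $\beta$, depending only on $k$ and $D$, such that every distribution within total variation distance $2^{-\beta n}$ of $P_\Phi$ is positive and fails every test covered by Lemma 8.*

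*Proof:* Let $\varphi(t)=\sum_j\varphi_jt^j$ be the Fourier coefficient supplied by Lemma 8. By (4), Lemma 3 and Cauchy's estimate, $|\varphi_j|\le\tau^{-j}$.

Substitute $t=2^\ell u$. Then $p_t$ becomes a series in $u$ with constant term $1$, whose coefficients are functions with integer Fourier coefficients. Such series are closed under products, reciprocals and averaging over variables. Multiplication by $x$ or $y$ also preserves integrality. Hence $\varphi_j\in2^{-\ell j}\mathbb Z$.

Let $j\le d$ index the first nonzero coefficient. For large $n$ we have $|\varphi_j|\ge2^{-\ell d}\ge2^{-n}$. At $t_0$, the later terms total at most $2(t_0/\tau)^{j+1}\le2\tau t_0^j$. Therefore

$$\|\Delta_\sigma(p_{t_0})\|\ge|\varphi(t_0)|\ge2^{-n-1}t_0^d=2^{-O(n)}.$$

Normalization leaves $\Delta_\sigma$ unchanged and keeps the density within $\eta/4$ of $1$. By Cauchy's estimate again, $\Delta_\sigma$ is $(2/\eta)$-Lipschitz within $\eta/2$ of $1$. A change of $\delta$ in total variation changes the density by at most $2^n\delta$. The claim follows for large enough $\beta$. □

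**Theorem 3** *Assume SETH, and let $0<\varepsilon<1$. There is a constant $\beta$ such that no algorithm running in time $O(n^{(2-\varepsilon)n})$ distinguishes the following two cases. The input is the table of a positive distribution $P$ on $n$ binary variables, with rational entries of at most $\beta n$ bits and with no ordinary conditional independence.*

1. *$P\in\mathcal M(G)$ for a diagram $G$ that has exactly one nonadjacent pair, and this pair is separable.*
2. *$P$ is at total variation distance at least $2^{-\beta n}$ from $\mathcal N(G)$ for every diagram $G$ with a separable pair.*

*Proof:* Consider $P_\Phi$, and enlarge the constant of Lemma 9 to bound the length of its entries. If $\Phi$ is satisfiable, case 1 holds by Lemma 7, Lemma 4 and (4). If it is not, case 2 holds by Lemmas 9 and 2.

Every ordinary conditional independence implies one between two single variables. That is an ordered test with no truncations, which is not regular. By Lemma 9, $P_\Phi$ fails it in both cases.

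Suppose the algorithm exists. By (3), $n\log_2n=(1+o(1))N/2$. So we can decide whether $\Phi$ is satisfiable in time $2^{(1-\varepsilon/2+o(1))N}$.

We now remove the bound on occurrences. The sparsification lemma [Impagliazzo *et al.*, 2001] states that for each $k$ and $\delta>0$ there is a $\Gamma$ with the following property. Any $k$-CNF formula on $N$ variables can be rewritten, in time $2^{\delta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\delta N}$ such formulas with at most $\Gamma N$ clauses each.

In each of these formulas, at most $\delta N$ variables occur in more than $D=\lceil k\Gamma/\delta\rceil$ clauses. Branch on their values. This leaves at most $2^{2\delta N}$ formulas of the required kind. Repeating the algorithm $O(N)$ times on each controls the error.

With $\delta=\varepsilon/8$, we solve $k$-SAT in time $2^{(1-\varepsilon/4+o(1))N}$. This contradicts SETH for a suitable $k$ depending only on $\varepsilon$, and that $k$ determines $\beta$. □

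**Corollary 1** *DETECTION has a randomized algorithm with running time $n^{(2+o(1))n}\mathrm{poly}(L)$. Under SETH, the constant $2$ cannot be lowered. Under ETH, there is no algorithm with running time $n^{o(n)}\mathrm{poly}(L)$, and in particular none that is polynomial in the size of the table.*

*Proof:* The first two claims follow from Theorems 1 and 3, since our instances have $L=2^{O(n)}$. An algorithm as in the third claim would decide each $\Phi$ in time $2^{o(N)}$. The reduction with $k=3$ would then solve 3-SAT in time $2^{(2\delta+o(1))N}$ for every $\delta>0$. □

## Conclusion

Given a suitable supergraph, one sequence of truncations tests an edge. Without that graph, the worst-case cost for binary variables is $n^{(2+o(1))n}$. This holds unconditionally for the number of proper tests on faithful distributions, and under SETH for the time needed to detect any nested Markov constraint. In both senses, trying every causal order with every elimination order attains the optimal exponent.

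The obstacle in Theorem 3 is computational. Its two cases are $2^{-O(n)}$ apart, so $2^{O(n)}$ samples contain enough information to tell them apart.

Our diagrams are dense, and our distributions are exponentially close to uniform. The bounds therefore leave room for faster discovery under assumptions of sparsity or strong dependence. We also leave open whether improper tests can reduce the count in Theorem 2.
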